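# Limits of the state efficient ansatz: a conditional threshold at ½ log₂N CNOT gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state efficient ansatz joins two $N$-qubit halves by $M$ CNOT gates. For small $M$ it improves gradient variances almost quadratically. We determine when a quadratic improvement is possible in the total cost of estimating a ground energy to constant precision. Suppose the halves interact through a constant number of bounded terms. For $M\le\frac12\log_2N-\omega(1)$, we compute the optimum of the ansatz in classical time $2^{N+o(N)}$ and quantum time $2^{N/2+o(N)}$, the square roots of the generic costs. Under the randomized and quantum strong exponential time hypotheses, for every $\delta>0$, classical time $2^{(2-\delta)N}$ and quantum time $2^{(1-\delta)N}$ are impossible already at $M=\frac12\log_2N+O_\delta(1)$, for a small enough constant precision. The hard Hamiltonians are 8-local and have one Heisenberg bond between the halves. They have a constant gap and a unique ground state that the ansatz approximates. Their couplings within each half are polynomially large and not geometrically local. With oracle access to the halves, we prove without any hypothesis that the quantum square-root speedup fails at the same threshold.

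***Introduction.***—Variational quantum eigensolvers with highly expressive circuits suffer from barren plateaus [1]. Liu, Liu, Huang, Zhang and Wang [2] proposed the state efficient ansatz (SEA), which prepares a state through its Schmidt decomposition. The same decomposition underlies entanglement forging [3]. With $M$ CNOT gates between two $N$-qubit halves and local 2-design blocks, the gradient variance of the SEA scales as $O(2^{-(N+M)})$, compared with $O(2^{-2N})$ for a global 2-design. This suggests that a weakly entangled ground state might be found at about the cost of solving one half.

Classical spin systems behave this way. If the halves share one bond, one fixes the boundary spins and solves each half separately. For general local Hamiltonians on $2N$ qubits, the standard algorithms take classical time $4^N$ and quantum time $2^N$, up to polynomial factors [4,5]. Chia, Hasegawa, Le Gall and Shen [6] showed that these exponents are conditionally optimal for 3-local Hamiltonians. Their theorem does not restrict the interactions across a cut. Ground states of polynomial bond dimension are also known to be hard to find [7], but that result does not determine the exponent.

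In this work we locate the point at which weak entanglement stops giving a square-root speedup. It lies at Schmidt rank $\Theta(\sqrt N)$, as summarized in Table I. There the inverse gradient variance of the SEA is still only $2^N\mathrm{poly}(N)$, yet under the stated hypotheses the generic algorithms are essentially optimal.

| CNOT gates | Classical time | Quantum time | Quantum queries |
|---|---|---|---|
| $M\le\frac12\log_2N-\omega(1)$ | $2^{N+o(N)}$ | $2^{N/2+o(N)}$ | $2^{N/2+o(N)}$ |
| $M\ge\frac12\log_2N+c$ | not $O(2^{(2-\delta)N})$, under SETH | not $O(2^{(1-\delta)N})$, under QSETH | $\Omega(2^{2N/3}N^{-1/3})$ |

*Table I. Cost of estimating, to constant precision, a ground energy that the SEA can approximate across a single bond. In the two conditional bounds, $c$ and the precision depend on $\delta$.*

Our algorithm adapts the net methods for matrix product states [8,9]. Our lower bound uses three earlier ideas: Rubinstein's gap amplification for inner products [10], the use of quantum expanders to enforce entanglement across a small cut [11], and a compressed clock in the spirit of [6]. The main new step is a gadget in which one bond compares two $N$-bit strings, with a constant energy gap, at Schmidt rank only $O(\sqrt N)$.

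***State efficient ansatz across a weak cut.***—The SEA is the circuit $(U_2\otimes U_3)\,\mathrm{CNOT}^{\otimes M}(U_1\otimes I)$ applied to $|0\rangle^{\otimes2N}$. With universal blocks, its outputs are exactly the states of Schmidt rank at most $K=2^M$ [2]. We write $E_K$ for the least energy of such a state and $E_{\rm gs}$ for the ground energy.

We consider Hamiltonians

$$H=H_A\otimes I+I\otimes H_B+\sum_{i=1}^mA_i\otimes B_i,\qquad\|A_i\|,\|B_i\|\le1,\tag{1}$$

where $m$ is a constant and all operators are Hermitian. Except in the oracle setting, each operator is given as a sum of polynomially many $O(1)$-local terms of polynomial norm.

We call $H$ *single-bond* if the last sum is $X\otimes X+Y\otimes Y+Z\otimes Z$ on one qubit of each half. We call $H$ *$(M,\gamma)$-expressible* if it has a unique ground state, spectral gap at least $\gamma$, and

$$E_{2^M}\le E_{\rm gs}+1/N.\tag{2}$$

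The SEA then contains a state whose fidelity with the ground state is at least $1-1/(\gamma N)$.

***A square-root speedup below the threshold.***—Our first result needs no gap and no promise on the ground state.

**Proposition 1.** *For every Hamiltonian (1), every $K\le2^N$ and every $0<\varepsilon<1/2$, the energy $E_K$ can be estimated within $\varepsilon$, with bounded error, in classical time*

$$2^N\,(1/\varepsilon)^{O(K^2)}\,\mathrm{poly}(N)$$

*and in quantum time $2^{N/2}(1/\varepsilon)^{O(K^2)}\mathrm{poly}(N)$. The quantum algorithm uses the operators in (1) only through block encodings.*

At Schmidt rank $K$, one half affects the other only through $m+1$ matrices of size $K\times K$. The algorithm guesses these matrices, solves half $B$ against the guess, and solves half $A$ against the result. The proof is in Sec. II of the Supplemental Material.

For constant $\varepsilon$ and $K=o(\sqrt N)$, this gives the first row of Table I. For inverse-polynomial $\varepsilon$, the same bounds hold when $K=o(\sqrt{N/\log N})$. The leading exponents are conditionally optimal, by [6] applied to one half.

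***No speedup above the threshold.***—We use the strong exponential time hypothesis (SETH) [12] in its randomized form. It states that for every $\zeta>0$ there is a $k$ such that $k$-SAT on $v$ variables has no bounded-error classical algorithm of time $O(2^{(1-\zeta)v})$. QSETH [13] is the same statement for quantum algorithms and time $O(2^{(1-\zeta)v/2})$.

**Proposition 2.** *Assume SETH. For every $0<\delta<1$ there are constants $c,\gamma>0$ with the following property. Let $M=\lceil\frac12\log_2N+c\rceil$. No bounded-error classical algorithm of time $O(2^{(2-\delta)N})$ estimates $E_{\rm gs}$ within $\gamma$ for all 8-local, single-bond, $(M,\gamma)$-expressible Hamiltonians.*

*Assuming QSETH, the same holds for quantum algorithms of time $O(2^{(1-\delta)N})$.*

In the hard instances, each half stores half of a truth assignment and encodes it in a matrix of size $O(\sqrt N)$. Two components of the Heisenberg bond pin a maximally entangled state $|\Phi\rangle$. The third then measures the inner product of the two matrices, because $\langle\Phi|F\otimes G|\Phi\rangle$ is proportional to $\mathrm{Tr}(FG^T)$. The proof is in Secs. III and IV of the Supplemental Material.

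In particular, under SETH the factor $2^{O(K^2)}$ in Proposition 1 cannot be improved to $2^{o(K^2)}$ for every constant precision. There is also a consequence for training. At this value of $M$, the energy and its gradient with respect to the Schmidt vectors can be computed classically in time $2^N\mathrm{poly}(N)$. Under SETH, any classical optimizer whose initialization and steps each cost $2^{N+o(N)}$ needs more than $2^{(1-2\delta)N}$ steps in the worst case to come within $\gamma$ of $E_{\rm gs}$.

In the oracle setting, the square-root speedup fails unconditionally. Here $H_A$ and $H_B$ need not be local. For $\mathsf X=H_A/\Lambda$ or $H_B/\Lambda$, a query is a controlled use of the block encoding

$$\begin{pmatrix}\mathsf X&\sqrt{I-\mathsf X^2}\\ \sqrt{I-\mathsf X^2}&-\mathsf X\end{pmatrix}.$$

**Proposition 3.** *There are absolute constants $c,\gamma,\Lambda>0$ with the following property for infinitely many $N$. Estimating $E_{\rm gs}$ within $\gamma$ takes $\Omega(2^{2N/3}N^{-1/3})$ quantum queries for single-bond Hamiltonians with $\|H_A\|,\|H_B\|\le\Lambda$. This holds even when the gap is at least $\gamma$ and the unique ground state has Schmidt rank at most $2^c\sqrt N$.*

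The proof is in Sec. V of the Supplemental Material.

***Concluding remarks.***—Across a weak cut and at constant precision, the quadratic gain of the SEA can be realized in total running time up to $\frac12\log_2N-\omega(1)$ CNOT gates. Under SETH and QSETH, almost all of the gain in the exponent is lost at $\frac12\log_2N+O(1)$ gates. This is consistent with the variance estimates of [2], which concern gradients at initialization.

Our local instances use strong couplings within the halves, and their gap is constant in units of the bond. They therefore do not conflict with the efficient algorithms for gapped chains [9]. We leave open whether Proposition 2 extends to geometrically local halves, and whether the exponent $2/3$ in Proposition 3 can be raised to $1$.

## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).
2. X. Liu, G. Liu, J. Huang, H.-K. Zhang and X. Wang, arXiv:2205.13539.
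3. A. Eddins *et al.*, PRX Quantum **3**, 010309 (2022).
4. J. Kuczyński and H. Woźniakowski, SIAM J. Matrix Anal. Appl. **13**, 1094 (1992).
5. D. Poulin and P. Wocjan, Phys. Rev. Lett. **102**, 130503 (2009); J. van Apeldoorn, A. Gilyén, S. Gribling and R. de Wolf, Quantum **4**, 230 (2020); A. Kerzner *et al.*, Quantum Sci. Technol. **9**, 045025 (2024).
6. N.-H. Chia, A. Hasegawa, F. Le Gall and Y.-C. Shen, arXiv:2602.14379.
7. N. Schuch, J. I. Cirac and F. Verstraete, Phys. Rev. Lett. **100**, 250501 (2008).
8. N. Schuch and J. I. Cirac, arXiv:0910.4264; D. Aharonov, I. Arad and S. Irani, arXiv:0910.5055.
9. Z. Landau, U. Vazirani and T. Vidick, arXiv:1307.5143.
10. A. Rubinstein, arXiv:1803.00904.
11. D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy and U. Vazirani, arXiv:1410.0951.
12. R. Impagliazzo and R. Paturi, J. Comput. Syst. Sci. **62**, 367 (2001); R. Impagliazzo, R. Paturi and F. Zane, *ibid.* **63**, 512 (2001).
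13. S. Aaronson, N.-H. Chia, H.-H. Lin, C. Wang and R. Zhang, CCC 2020; H. Buhrman, S. Patro and F. Speelman, STACS 2021.
14. J. Kempe, A. Kitaev and O. Regev, SIAM J. Comput. **35**, 1070 (2006).
15. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.4.5.
16. D. Gross and J. Eisert, arXiv:0710.0651.
17. L. Valiant and V. Vazirani, Theor. Comput. Sci. **47**, 85 (1986).
18. R. Williams, Theor. Comput. Sci. **348**, 357 (2005).
19. K. W. Shum *et al.*, IEEE Trans. Inf. Theory **47**, 2225 (2001).
20. S. Aaronson and Y. Shi, J. ACM **51**, 595 (2004); S. Kutin, Theory Comput. **1**, 29 (2005).

# Supplemental Material

## I. Preliminaries

We write $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. The notation $\tilde O$ hides polylogarithmic factors. We use two known facts.

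**Fact A** [15]. There is an absolute integer $c_0\ge1$ with the following property. Let an $L\times L$ Hermitian matrix have independent mean-zero entries of modulus at most $1$ on and above the diagonal. Then its norm is at most $c_0\sqrt L$ with probability at least $0.9$.

**Fact B** [4,5]. Let $h$ be Hermitian of dimension $\mathcal D$, with $\|h\|\le J$. A state $\phi$ with $\mathrm{Tr}(h\phi)\le\lambda_1(h)+\varepsilon$ can be computed with high probability using $\mathrm{poly}(\log\mathcal D,J/\varepsilon)$ matrix-vector products. Such a state, possibly mixed, can also be prepared with $\sqrt{\mathcal D}\,\mathrm{poly}(\log\mathcal D,J/\varepsilon)$ gates and uses of a block encoding of $h/J$.

The next lemma is a form of the projection lemma of [14].

**Lemma S1.** *Let $h$ be Hermitian and let $\Pi$ be a projector with $\Pi^\perp h\Pi^\perp\ge\Lambda\Pi^\perp$ and $\|\Pi h\Pi^\perp\|\le v$. Let $\mu_j$ be the $j$th eigenvalue of $h$ compressed to the range of $\Pi$. If $\mu_j<\Lambda$, then*

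$$\mu_j-\frac{v^2}{\Lambda-\mu_j}\le\lambda_j(h)\le\mu_j.$$

**Proof.** The upper bound is eigenvalue interlacing. Put $\theta=v^2/(\Lambda-\mu_j)$. The off-diagonal part of $h$ is at least $-\theta\Pi-(\Lambda-\mu_j)\Pi^\perp$. Hence $h\ge\Pi h\Pi-\theta\Pi+\mu_j\Pi^\perp$, and the $j$th eigenvalue of the right side is $\mu_j-\theta$. ∎

## II. Proof of Proposition 1

For tuples of Hermitian matrices $\alpha=(\alpha_0,\dots,\alpha_m)$ and $\beta=(\beta_0,\dots,\beta_m)$, define

$$h(\alpha,\beta)=\alpha_0\otimes I+I\otimes\beta_0+\sum_{i=1}^m\alpha_i\otimes\beta_i,\qquad e(\alpha,\beta)=\lambda_1(h(\alpha,\beta)).$$

Call $\alpha$ *admissible* if $\|\alpha_i\|\le1$ for $i\ge1$. We may assume $m\ge1$. Put $A_0=H_A$ and $B_0=H_B$, so that $H=h(\mathbf A,\mathbf B)$.

**Lemma S2.** *One can enumerate a list $\mathcal N$ of $K\times K$ tuples, each of norm $\mathrm{poly}(K/\varepsilon)$, in time $(1/\varepsilon)^{O(K^2)}$, with the following property. For every admissible $K\times K$ tuple $\alpha$, there are $\hat\alpha\in\mathcal N$ and $s\in\mathbb R$ such that*

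$$|e(\alpha,\beta)-s-e(\hat\alpha,\beta)|\le\varepsilon$$

*for all admissible $\beta$ of any size.*

**Proof.** Take $s=\lambda_1(\alpha_0)$. After shifts we may assume $\lambda_1(\alpha_0)=\lambda_1(\beta_0)=0$. Let $\Lambda=2m+2m^2/\varepsilon$, and obtain $\tilde\alpha$ from $\alpha$ by replacing $\alpha_0$ with $\min(\alpha_0,\Lambda)$. Clearly $e(\tilde\alpha,\beta)\le e(\alpha,\beta)$.

Let $\Pi$ project onto the eigenspaces of $\alpha_0\otimes I$ below $\Lambda$. The operators $h(\alpha,\beta)$ and $h(\tilde\alpha,\beta)$ have the same compression to $\Pi$, and its least eigenvalue lies in $[e(\alpha,\beta),m]$. The complementary block of $h(\tilde\alpha,\beta)$ is at least $\Lambda-m$, and its off-diagonal block has norm at most $m$. Lemma S1 gives $e(\tilde\alpha,\beta)\ge e(\alpha,\beta)-\varepsilon/2$.

Now round the $K^2$ real parameters of each $\tilde\alpha_i$, independently and without bias, to a grid of spacing $\varepsilon/(4(m+1)c_0\sqrt K)$. By Fact A, some rounding changes the matrix by at most $\varepsilon/(2(m+1))$ in norm. Doing this for each $i$ gives $\hat\alpha$ and changes $e$ by at most $\varepsilon/2$.

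Each rounded matrix has Frobenius norm at most $(\Lambda+1)\sqrt K$. In grid units it is an integer point of $\mathbb R^{K^2}$ of length $O(K/\varepsilon^2)$. By comparing volumes, there are $(1/\varepsilon)^{O(K^2)}$ such points. Let $\mathcal N$ consist of all $(m+1)$-tuples of them. ∎

**The algorithm.** For each $\hat\alpha\in\mathcal N$, do the following.

1. Use Fact B to obtain a state on $\mathbb C^K\otimes B$ whose energy for $h(\hat\alpha,\mathbf B)$ is at most $e(\hat\alpha,\mathbf B)+\varepsilon$. Mix it with the maximally mixed state, with weight $1/\mathrm{poly}(N,K,1/\varepsilon)$, to obtain a state $\phi$ of energy at most $e(\hat\alpha,\mathbf B)+2\varepsilon$.
2. Put $\rho=\mathrm{Tr}_B\phi$ and $\rho_i=\mathrm{Tr}_B[(I\otimes B_i)\phi]$. Compute $\beta_i=(\rho^{-1/2}\rho_i\rho^{-1/2})^T$ for $0\le i\le m$, each within $\varepsilon/(m+1)$ in norm.
3. Estimate $e(\mathbf A,\beta)$ within $\varepsilon$, again using Fact B.

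Output the least estimate.

The mixing in step 1 ensures $\rho\ge I/\mathrm{poly}(N,K,1/\varepsilon)$. So inverse-polynomial accuracy in the entries of $\rho$ and $\rho_i$ suffices in step 2, and polynomially many copies of $\phi$ provide it. Both eigenvalue problems have dimension $K2^N$. Reducing each failure probability to $O(1/|\mathcal N|)$ costs a factor $O(\log|\mathcal N|)$. This gives the stated running times.

**Correctness.** A purification of $\phi$ has the form $(\sqrt\rho\otimes W)\sum_j|jj\rangle$, where $W:\mathbb C^K\to B\otimes\mathcal E$ is an isometry. Taking partial traces shows that the exact matrices in step 2 are $\beta_i=W^\dagger(B_i\otimes I)W$. Thus $\beta$ is admissible. Using $(\sqrt\rho\otimes I)\sum_j|jj\rangle$ as a trial vector gives

$$e(\hat\alpha,\beta)\le e(\hat\alpha,\mathbf B)+2\varepsilon.\tag{S1}$$

For any unit vector $\xi\in A\otimes\mathbb C^K$, expand $(I\otimes W)\xi$ in a basis of $\mathcal E$. Each component has Schmidt rank at most $K$. Hence $e(\mathbf A,\beta)\ge E_K$ in every round.

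Conversely, take a state attaining $E_K$. Let $\alpha$ be the compression of $\mathbf A$ to a $K$-dimensional subspace containing its support on $A$. Then $e(\alpha,\mathbf B)\le E_K$. In the round for the corresponding $\hat\alpha$, Lemma S2 and (S1) give

$$e(\mathbf A,\beta)\le e(\alpha,\beta)\le s+e(\hat\alpha,\beta)+\varepsilon\le s+e(\hat\alpha,\mathbf B)+3\varepsilon\le E_K+4\varepsilon.$$

With the errors of steps 2 and 3, the output is within $6\varepsilon$ of $E_K$. Rescaling $\varepsilon$ completes the proof. ∎

## III. Comparing two vectors through one bond

We first show that two operators suffice to pin a maximally entangled state.

**Lemma S3.** *There is an absolute constant $g>0$ with the following property. Let $L=16L'$ with $L'\ge3$ odd. There are efficiently computable Hermitian $L\times L$ matrices $P_1,P_2$, of norm at most $1/2$, such that*

$$h_{\rm pin}=\frac1{18}\sum_{j=1}^2(P_j\otimes I-I\otimes\bar P_j)^2$$

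*has kernel spanned by $|\Phi\rangle=L^{-1/2}\sum_i|ii\rangle$ and gap at least $g$.*

**Proof.** Gross and Eisert [16] give eight explicit unitaries $U_i$ on $\mathbb C^{L'}$ with

$$\Big\|\tfrac18\sum_iU_iXU_i^\dagger\Big\|_2\le\tfrac{5\sqrt2}8\|X\|_2$$

for traceless $X$. Write $U_i=Q_{2i-1}+\mathrm iQ_{2i}$ with $Q_j$ Hermitian, so $\|Q_j\|\le1$. By the triangle inequality, every $L'\times L'$ matrix $X$ is within $O(\max_j\|[Q_j,X]\|_2)$ of a scalar in Frobenius norm. Define

$$P_1=\frac1{32}\sum_{j=1}^{16}j\,|j\rangle\langle j|\otimes I,\qquad P_2=\frac16\Big(\sum_{j=1}^{16}|j\rangle\langle j|\otimes Q_j+\sum_{j=1}^{15}\big(|j\rangle\langle j+1|+\mathrm{h.c.}\big)\otimes I\Big).$$

Identify vectors in $\mathbb C^L\otimes\mathbb C^L$ with $L\times L$ matrices $X$. Then $P_j\otimes I-I\otimes\bar P_j$ acts as $X\mapsto[P_j,X]$. It suffices to show that a traceless $X$ has $\|X\|_2=O(t)$, where $t=\max_j\|[P_j,X]\|_2$.

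The commutator with $P_1$ shows that the off-diagonal blocks of $X$ have total norm at most $32t$. So its block-diagonal part $X'=\bigoplus_jX_j$ satisfies $\|[P_2,X']\|_2\le33t$. The blocks of $6[P_2,X']$ include $[Q_j,X_j]$ and $X_{j+1}-X_j$. Therefore $\|X_j-X_1\|_2=O(t)$ and $\|[Q_j,X_1]\|_2=O(t)$ for every $j$. It follows that $X_1$, and hence $X$, is within $O(t)$ of a scalar. Since $X$ is traceless, $\|X\|_2=O(t)$. ∎

Now let $a_z,b_z\in\{0,1\}^D$ be two families indexed by the nonzero strings $z\in\{0,1\}^n$. Let $R$ be an integer with $100\le R\le D\le\kappa R$. A *match* is a pair with $\langle a_z,b_{z'}\rangle=R$. We call the families *separated* if there is at most one match and every other pair has inner product at most $0.9R$.

**Lemma S4.** *For every $\kappa$ there are constants $\gamma,\Lambda>0$ with the following property. There is a randomized construction of a single-bond Hamiltonian $H^{\rm blk}$ with*

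$$H_A=\sum_z|z\rangle\langle z|\otimes h_A^z,\qquad H_B=\sum_z|z\rangle\langle z|\otimes h_B^z.$$

*The blocks act on $\mathbb C^d\otimes\mathbb C^2$, where $d=\Theta(\sqrt R)$ is a power of two and the last factor is the boundary qubit. They have norm at most $\Lambda$. Apart from the random choices, $h_A^z$ depends only on $a_z$, and $h_B^z$ only on $b_z$.*

*For separated families, the following hold with certainty if there is no match, and with probability at least $0.8$ if there is one.*

1. *The ground state is unique and has Schmidt rank at most $2d$. The gap is at least $3\gamma$.*
2. *For an explicit threshold $E_*$, the ground energy is at most $E_*-2\gamma$ if there is a match, and at least $E_*+2\gamma$ otherwise.*

**Proof.** *Encoding.* Append $\lfloor0.95R\rfloor$ new coordinates, on which all given vectors vanish. Assign the indicator of these coordinates to the index $z=0^n$ on both sides. We call this the dummy pair.

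Choose the least $L$ allowed in Lemma S3 for which an $L\times L$ matrix has at least $D+R$ positions above the diagonal. Then $R\le L^2=O(\kappa R)$. Give each coordinate its own position and an independent random sign. Let $Y(a)$ be the real symmetric matrix with the signed entries of $a$ in these positions and their transposes, and zeros elsewhere. Then

$$\mathrm{Tr}\,Y(a)Y(b)=2\langle a,b\rangle.$$

Put $p=\lceil\log_2L\rceil$. Say that $a$ *passes* if $\mathrm{Tr}\,Y(a)^{2p}\le L(c_0^2L)^p$. By Fact A, each fixed vector passes with probability at least $0.9$. Resample the signs of the new coordinates until the dummy vector passes. This does not affect the other vectors.

A passing vector has $\|Y(a)\|\le2c_0\sqrt L$. For a constant $0<\eta\le1/2$ fixed below, define

$$F(a)=\frac{\eta\,Y(a)}{2c_0\sqrt L}\quad\text{if }a\text{ passes},\qquad F(a)=0\quad\text{otherwise}.$$

Thus $\|F(a)\|\le\eta$ for every $a$.

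*Effective Hamiltonian.* Define

$$h_{\rm eff}=h_{\rm pin}-\tfrac19F(a)\otimes F(b),\qquad\Delta=\frac{\eta^2R}{18c_0^2L^2}.$$

Then $\mu:=\langle\Phi|h_{\rm eff}|\Phi\rangle$ equals $-\Delta\langle a,b\rangle/R$ if both vectors pass, and $0$ otherwise.

Since $\eta^2/O(\kappa)\le\Delta\le\eta^2$, we can choose $\eta$, depending only on $\kappa$, so that $\eta^2\le g$ and $\eta^4/g\le\Delta/400$. Lemma S1 with $\Pi=|\Phi\rangle\langle\Phi|$, together with Weyl's inequality, gives

$$\mu-\Delta/400\le\lambda_1(h_{\rm eff})\le\mu,\qquad\lambda_2(h_{\rm eff})\ge g/2.\tag{S2}$$

*Realization by one bond.* Let $d$ be the least power of two with $d\ge6L$, and embed $\mathbb C^L\otimes\mathbb C^6$ in $\mathbb C^d$. Let $\sigma^1,\sigma^2,\sigma^3$ be the Pauli matrices of the boundary qubit, with eigenvectors $|\pm_j\rangle$. For Hermitian $L\times L$ matrices $F_1,F_2,F_3$ of norm at most $1/2$, put

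$$W=\sum_{j=1}^3\sum_\pm\sqrt{\frac{I\pm F_j}6}\otimes|j,\pm\rangle\otimes|\pm_j\rangle,$$

where the labels $|j,\pm\rangle$ form an orthonormal basis of $\mathbb C^6$. Direct calculation gives $W^\dagger W=I$ and $W^\dagger\sigma^jW=F_j/3$. Define

$$h=\Lambda(I-WW^\dagger)+\tfrac1{18}W(F_1^2+F_2^2)W^\dagger.\tag{S3}$$

Let $h_A^z$ be (S3) for the triple $(P_1,P_2,F(a_z))$. Let $h_B^z$ be (S3) for the triple $(-\bar P_1,-\bar P_2,-F(b_z))$.

The Hamiltonian $H^{\rm blk}$ is block diagonal in the index pair $(z,z')$. The compression of each block by $W_A\otimes W_B$ is exactly $h_{\rm eff}$, which has norm at most $1$. The complementary part of the block is at least $\Lambda-3$, and the off-diagonal part has norm at most $3$.

Choose the constant $\Lambda>4$ so that $9/(\Lambda-4)\le\Delta/400$. By Lemma S1 and (S2), the lowest eigenvalue of the block lies in $[\mu-0.005\Delta,\mu]$, and all its other eigenvalues are nonnegative.

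*Comparing blocks.* The dummy pair has $-0.95\Delta\le\mu\le-0.94\Delta$. A match has $\mu=-\Delta$ if both of its vectors pass, which happens with probability at least $0.8$. Every other pair has $\mu\ge-0.9\Delta$.

So the ground energy is at most $-\Delta$ if there is a passing match, and at least $-0.955\Delta$ if there is no match. In both cases the gap is at least $0.035\Delta$. The ground state lies in one block, so its Schmidt rank is at most $2d$. Take $E_*=-0.98\Delta$ and a constant $\gamma\le\Delta/100$. ∎

## IV. Proof of Proposition 2

We first make $H^{\rm blk}$ local, using few extra qubits.

**Lemma S5.** *In the construction of Lemma S4, suppose that $\kappa$ is constant and $R=\Theta(n)$. Suppose also that each coordinate of $a_z$ and $b_z$ is computed from $z$ by a given reversible circuit with $\tilde O(n^2)$ gates and polylogarithmically many work bits.*

*Then one can construct, in polynomial time, an 8-local single-bond Hamiltonian $H$ with $N=n+o(n)$ qubits per half. Its two lowest eigenvalues are within $O(n^{-2})$ of those of $H^{\rm blk}$, and $E_{2d}\le\lambda_1(H^{\rm blk})+O(n^{-2})$.*

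**Proof.** We describe half $A$. Half $B$ is treated in the same way, with registers of the same sizes.

*Computing the blocks.* In (S3), only $\sqrt{I\pm F(a_z)}$ depends on $z$. Since $\|F(a_z)\|\le1/2$, a Taylor polynomial of degree $O(\log n)$ approximates it to any fixed inverse-polynomial accuracy. A column of $h_A^z$ can thus be computed with $O(\log n)$ matrix-vector products in dimension $O(\sqrt n)$, using $O(\log n)$-bit numbers.

Each matrix in these products is either fixed, and then hard-wired, or equal to $Y(a_z)$. We compute each entry of $Y(a_z)$ when it is needed and erase it after use. One product therefore costs $\tilde O(n^3)$ gates. We keep the intermediate vectors until a column is finished, and then run its computation backwards. The passing test is evaluated first in the same way, exactly, with $O(\log^2n)$-bit integers.

There are $O(\sqrt n)$ columns. We obtain a circuit $V_T\cdots V_1$ of $T=\tilde O(n^{7/2})$ NOT, CNOT and Toffoli gates. It only reads $z$ and uses $\tilde O(\sqrt n)$ work bits, initially zero. Every binary digit of the computed entries appears on a known wire at a known time.

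Using the entries on and above the diagonal, we get a Hermitian approximation

$$\tilde h^z=\sum_sf_s(z)O_s,\qquad\|\tilde h^z-h_A^z\|\le n^{-2}.$$

Here $f_s(z)$ is the bit on wire $w_s$ at time $t_s$. Each $O_s$ is a fixed operator of the form $|j\rangle\langle k|\otimes O+\mathrm{h.c.}$, with $O$ acting on the boundary qubit. The sum has polynomially many terms, each of polynomial norm.

*Registers.* Pad the circuit with identities so that $T+1=r^4$. Write the time with four base-$r$ digits in reflected Gray order, so that one digit changes per step. Store each digit in a one-hot register of $r=\tilde O(n^{7/8})$ qubits. Store $\mathbb C^d$ in a fifth one-hot register. The half then has $n+o(n)$ qubits.

In each one-hot register, implement $|j\rangle\langle j|$ by the projector onto $1$ on qubit $j$. Implement $|j\rangle\langle k|$ by moving the excitation from qubit $k$ to qubit $j$. These operators preserve Hamming weight.

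*The Hamiltonian.* Let $H_A=J_1H_{\rm hot}+J_2H_{\rm hist}+H_{\rm out}$. Here $H_{\rm hot}$ is the sum of $(\text{weight}-1)^2$ over the five one-hot registers, and

$$H_{\rm hist}=|0\rangle\langle0|\otimes\sum_w|1\rangle\langle1|_w+\sum_{t=1}^T\Big(|t\rangle\langle t|+|t-1\rangle\langle t-1|-\big(|t\rangle\langle t-1|\otimes V_t+\mathrm{h.c.}\big)\Big),$$

$$H_{\rm out}=(T+1)\sum_s|t_s\rangle\langle t_s|\otimes|1\rangle\langle1|_{w_s}\otimes O_s.$$

The index $w$ runs over the work bits. A propagation term acts on at most $5+3$ qubits, and an output term on at most $4+1+2+1$. So $H$ is 8-local.

All terms of $H$ preserve the weights of the one-hot registers. Choose $J_1$ larger than twice the total norm of all other terms. Then the two lowest eigenvalues lie in the sector where every weight is one.

In that sector, conjugation by $\sum_t|t\rangle\langle t|\otimes V_t\cdots V_1$ turns $H_{\rm hist}$ into a path Laplacian plus a nonnegative integer potential at $t=0$. It therefore has gap $\Omega(T^{-2})$. Its kernel is spanned by the history states

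$$(T+1)^{-1/2}\sum_t|t\rangle\otimes V_t\cdots V_1|z,0\rangle,$$

tensored with $\mathbb C^d\otimes\mathbb C^2$. The compression of $H_{\rm out}$ to this kernel is $\bigoplus_z\tilde h^z$.

Hence $H$, compressed to the product of the two kernels, equals $H^{\rm blk}$ up to norm $2n^{-2}$. For a sufficiently large polynomial $J_2$, Lemma S1 gives the claim about eigenvalues. Finally, $H^{\rm blk}$ has a ground state inside one block. Its image under the two history encodings has Schmidt rank at most $2d$ and energy at most $\lambda_1(H^{\rm blk})+2n^{-2}$. ∎

We now reduce from satisfiability. Fix $\delta$. Under SETH, choose $k$ such that $k$-SAT on $2\nu$ variables has no classical algorithm of time $O(2^{(2-\delta/2)\nu})$. Under QSETH, choose $k$ to exclude quantum time $O(2^{(1-\delta/2)\nu})$. All constants below may depend on $k$ and $\delta$.

**Step 1: sparsification and isolation.** The sparsification lemma [12] writes the formula as a disjunction of at most $2^{\delta\nu/10}$ formulas, each a $k$-CNF with $O(\nu)$ clauses. It runs in time $2^{\delta\nu/10}\mathrm{poly}(\nu)$.

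To each formula, add $O(\nu)$ random affine equations over $\mathbb F_2$, as in [17]. An unsatisfiable formula stays unsatisfiable. A satisfiable one has exactly one solution with probability $\Omega(1/\nu)$.

**Step 2: orthogonal vectors.** Following [18], split an assignment into halves $x,y\in\{0,1\}^\nu$ and define binary vectors $u(x)$ and $v(y)$.

- Each clause gives one coordinate, equal to $1$ when that half does not satisfy the clause.
- Each equation $f(x)=f'(y)$ gives the coordinates $(f,1-f)$ in $u$ and $(1-f',f')$ in $v$.

Then $(x,y)$ is a solution exactly when $\langle u(x),v(y)\rangle=0$. Pad both vectors with zeros to a length $\ell=\Theta(\nu)$.

**Step 3: a constant gap.** This step follows Rubinstein [10], and we also track uniqueness and circuit size. We use the following result on algebraic geometry codes ([19], as stated and used in [10, Theorems 2.4 and 3.1]).

For every prime $q\ge q_0$ and every message length $\ell'$, there are linear codes $C,C'$ over $\mathbb F_{q^2}$ of a common length $R=O(\ell')$. The constant $q_0$ and the implied constant are absolute. The code $C$ encodes messages of length $\ell'$ systematically. Coordinatewise products of two words of $C$ lie in $C'$, and $C'$ has relative distance at least $0.1$. Generator matrices can be computed in polynomial time.

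Take a large constant $\tau$ and a prime $q$ with $q_0,\tau<q=O(\tau)$. Split $u$ and $v$ into $\tau$ blocks of length $\ell'=\lceil\ell/\tau\rceil$, padding with zeros. Encode the blocks in $C$ as $\hat u^1,\dots,\hat u^\tau$ and $\hat v^1,\dots,\hat v^\tau$. Put

$$\pi=\sum_{t=1}^\tau\hat u^t\hat v^t\in C'.$$

Let $C'_0$ be the subcode of $C'$ that vanishes on the systematic positions. Since $q>\tau$, we have $\pi\in C'_0$ exactly when $\langle u,v\rangle=0$.

Index the first family by pairs $(x,\omega)$ with $\omega\in C'_0$, and the second by $y$. For $1\le i\le R$ and $w\in\mathbb F_{q^2}^\tau$, define

$$a_{x,\omega}(i,w)=\mathbf 1\Big[\sum_t\hat u^t(i)w_t=\omega(i)\Big],\qquad b_y(i,w)=\mathbf 1\big[\hat v^t(i)=w_t\text{ for all }t\big].$$

Their inner product counts the positions where $\pi$ and $\omega$ agree. It equals $R$ if $\omega=\pi$, and is at most $0.9R$ otherwise. So matches correspond bijectively to solutions, and the families are separated whenever there is at most one solution. Here $\kappa=q^{2\tau}$ is constant and $R=\Theta(\nu)$.

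Specify $\omega$ by its coordinates in a basis of $C'_0$, which takes $O(\ell\log\tau/\tau)$ bits. For large enough $\tau$, all indices fit into nonzero strings of length $n\le(1+\delta/10)\nu$. Unused nonzero strings receive the zero vector.

Each coordinate of $a$ or $b$ is determined by a check that the index is valid and by a constant number of linear forms over $\mathbb F_{q^2}$. Each form has $O(\nu)$ terms. Each term can be computed, added to an accumulator and erased with $O(\nu)$ gates. Thus the hypothesis of Lemma S5 holds.

**Step 4: running time.** Apply Lemmas S4 and S5. For large $\nu$ we have $N\le(1+\delta/8)\nu$, and $2d\le2^c\sqrt N$ for a constant $c$.

Suppose the formula is unsatisfiable. Then $H$ is always $(M,\gamma)$-expressible, and $E_{\rm gs}>E_*+\gamma$. Suppose instead that it is satisfiable. Then for at least one sparse formula, with probability $\Omega(1/\nu)$, the Hamiltonian $H$ is $(M,\gamma)$-expressible and $E_{\rm gs}<E_*-\gamma$.

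Assume that the algorithm in Proposition 2 exists. Reduce its error to $2^{-\nu}$ by taking medians, and stop it at its time bound if the promise fails. Run $O(\nu)$ independent trials for each sparse formula, and accept if any estimate is below $E_*$. This decides $k$-SAT with bounded error.

Up to polynomial factors, the classical time is $2^{\theta\nu}$ with

$$\theta=\frac\delta{10}+(2-\delta)\Big(1+\frac\delta8\Big)<2-\frac\delta2.$$

In the quantum case the exponent is $\frac\delta{10}+(1-\delta)(1+\frac\delta8)<1-\frac\delta2$. Each contradicts the corresponding choice of $k$. ∎

## V. Proof of Proposition 3

Deciding whether a function $f:[S]\to[S]$ is one-to-one or two-to-one takes $\Omega(S^{1/3})$ quantum queries [20]. We use the random restriction that relates this problem to element distinctness.

Let $s=2^n-1$ and $S=4s^2$. Choose two disjoint random $s$-element subsets of $[S]$, and index each by the nonzero $n$-bit strings. Let $Z$ count the pairs, one element from each subset, on which $f$ agrees.

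If $f$ is one-to-one, then $Z=0$. If $f$ is two-to-one, then

$$\Pr[Z=1]\ge\mathbb EZ-\mathbb E[Z(Z-1)]=\frac{s^2}{S-1}-\frac{s^2(s-1)^2}{(S-1)(S-3)}\ge\frac18.$$

By the Gilbert–Varshamov bound, the values of $f$ can be encoded in a binary code of length $R=\Theta(n)$ and relative distance at least $0.1$. Replace each code bit by $01$ or $10$. Let $a_z$ and $b_z$ be the resulting encodings of the values of $f$ on the two subsets.

Inner products count agreeing code bits. So the families are separated, with $\kappa=2$, whenever $Z\le1$. They have a match when $Z=1$ and none when $Z=0$.

Apply Lemma S4, whose constants are now absolute. Each half has $N=n+\frac12\log_2n+O(1)$ qubits, and $2d=O(\sqrt N)$. The block encodings of $H_A$ and $H_B$ are block diagonal in $z$, and each block depends on at most one value of $f$. Each use can therefore be simulated with two queries to $f$.

If $f$ is one-to-one, the promise always holds and $E_{\rm gs}\ge E_*+2\gamma$. If $f$ is two-to-one, then with probability at least $1/10$ the promise holds and $E_{\rm gs}\le E_*-2\gamma$. A constant number of runs of an energy estimation algorithm thus distinguishes the two cases. Its query count must be

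$$\Omega(S^{1/3})=\Omega(2^{2n/3})=\Omega(2^{2N/3}N^{-1/3}).\qquad∎$$
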